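\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{The Cost of De-correlation in Networks of High-Dimensional Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A test for one edge of a Hawkes network can use only the part of the source's
integrated history that the other units do not explain. Existing theory keeps
this part from vanishing by ruling out hubs or by requiring weak interactions.
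This paper determines how small it can be when the units share a transition
kernel. For every kernel, the resulting variance inflation is at most the depth
of the network if the network is acyclic. It is at most logarithmic in the
number of units $p$ for any stationary network with comparable event rates. The
exponential kernel is a worst case for both bounds, and we find its exact
constant. The worst-case inflation has order $(\log\log p)^3$ for the kernel
$te^{-t}$ and is bounded for gamma kernels of larger shape. The main tool is a
sharp inequality: the first $n-1$ self-convolutions of a causal function leave at
least a fraction $1/n$ of its energy unexplained. We show that the same rates
govern the Fisher information of an edge, and derive finite-sample lower bounds
on the length of confidence intervals.
\end{abstract}

\section{Introduction}\label{sec:intro}

Event times recorded from many interacting sources, such as neurons, traders or
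users of a social platform, are often summarized by a directed network. In the
linear model of \citet{Hawkes1971}, the intensity of each unit is an affine
function of the filtered event histories of all units, and the coefficients are
the edge weights. Such networks may contain \textit{hubs}, units whose events
reach a large part of the population.

\citet{Wang2020} developed tests and confidence intervals for a single edge
when the number of units $p$ is large. Following \citet{Ning2017}, they
\textit{de-correlate} the filtered history of the source by removing its
projection on the other histories. The variance that remains determines the
power of the test and the length of the interval. To bound it from below, their
Proposition~2 adapts the spectral density argument of \citet{Basu2015}. It
assumes that the connectivity matrix has operator norm below one and bounded row
and column sums. A single hub violates these conditions, although it does not
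threaten stationarity.

There is a reason to expect trouble from hubs. Let $\kappa$ be the transition
kernel. Averaging the filtered histories of many children of a hub gives an
almost noiseless copy of the hub's own events, filtered by $\kappa*\kappa$. The
grandchildren supply $\kappa*\kappa*\kappa$, and so on. A linear combination of
these copies can imitate the history of the hub. How much information about an
edge can de-correlation then destroy?

Later work does not settle this. \citet{Rousseau2025} treat nonparametric
kernels under dimension-free bounds on both the row and column sums of the
powers of the connectivity matrix. \citet{FuchsKreiss2025} use a common kernel
and restrict the row sums, but take a compatibility condition as an assumption.
\citet{Linkerhagner2026} allow hubs for the exponential kernel, and control the
Gram matrices of boundedly many units when interactions are weak. For the full
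covariance matrix of a network with hubs, the spectral density argument bounds
the smallest eigenvalue from below by order $p^{-1}$. For the exponential
kernel, the Lyapunov equation improves this to order $p^{-1/2}$.

In this paper, we show that the correct order is $1/\log p$. The lower bound
holds for every common kernel and every stationary network with comparable event
rates, with no condition on degrees, sparsity or distance from criticality. In
an acyclic network with $n$ levels, at least a fraction $1/n$ of the baseline
variance survives, and this constant is optimal. We also show that the worst
case depends strongly on the kernel. Within the gamma family, the loss passes
from a power of $\log p$, through $(\log\log p)^3$, to a constant.

The proofs reduce the problem to the distance from $\kappa$ to the span of its
convolution powers. This is a Christoffel function on the curve traced by the
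Fourier transform of $\kappa$. For the exponential kernel it is a classical
computation with Laguerre functions \citep{Szego1975}, and for part of the gamma
family we obtain it from a theorem of \citet{Varga2013}. For a general kernel
the curve has no regularity. We handle it with a subharmonic minorant, a device
familiar from \citet{Pichorides1972}, which we build from a sharp boundary
inequality for planar domains. To our knowledge, this inequality and the
resulting convolution inequality are new. Potential theory was used in a related
way by \citet{Olshevsky2016} to study small eigenvalues of controllability
Gramians.

\section{The Linear Hawkes Process}\label{sec:hawkes}

Let $\mathbf N=(N_1,\dots,N_p)$ be a stationary simple point process on $\R$
with intensities
\begin{equation}\label{eq:model}
\lambda_i(t)=\mu_i+\sum_{j=1}^p\beta_{ij}x_j(t),\qquad
x_j(t)=\int_{-\infty}^{t-}\kappa(t-s)\,dN_j(s).
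\end{equation}
We call $x_j$ the \textit{integrated process} of unit $j$, and normalize the
kernel so that $\int\kappa=1$. This is the model of \citet{Wang2020} with one
kernel for all units, as in their simulations. Write $\Theta=(\beta_{ij})$, and
$\bm\beta_i$ for its $i$th row. The mean rates $m_i=\E\lambda_i(t)=\E x_i(t)$
satisfy
\begin{equation}\label{eq:mean}
\bm m=\bm\mu+\Theta\bm m .
\end{equation}
Let $m_{\min}$ and $m_{\max}$ be the extreme rates, $D=\operatorname{diag}(\bm m)$
and $\Upsilon_x=\Cov(\bm x(t))$.

Throughout, $\|\cdot\|$ is the norm of $L^2(0,\infty)$, for scalar or vector
functions, and $|v|$ is the vector of absolute values of $v$. Let
$\kappa^{*k}$ be the $k$-fold convolution and
$\widehat\kappa(s)=\int_0^\infty e^{-st}\kappa(t)\,dt$. For a polynomial or an
absolutely summable series $Q(z)=\sum_{k\ge0}q_kz^{k+1}$, put
$Q(\kappa)=\sum_k q_k\kappa^{*(k+1)}$. By the Plancherel identity and the
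Cauchy--Schwarz inequality,
\begin{equation}\label{eq:plancherel}
\|Q(\kappa)\|^2=\frac1{2\pi}\int_\R|Q(\widehat\kappa(\ii\omega))|^2d\omega,
\qquad
|Q(\widehat\kappa(s))|\le\frac{\|Q(\kappa)\|}{\sqrt{2\re s}}\quad(\re s>0).
\end{equation}

Let $dM_i=dN_i-\lambda_i\,dt$. Then
$\bm x-\bm m=\kappa*d\bm M+\Theta\,\kappa*(\bm x-\bm m)$. Under
Assumptions~\ref{as:kernel} and~\ref{as:stat} below, iterating this identity
gives the standard representation \citep{Bacry2012}
\begin{equation}\label{eq:ma}
\bm x-\bm m=\sum_{k\ge0}\Theta^k\,\kappa^{*(k+1)}*d\bm M .
\end{equation}
The $M_i$ are orthogonal martingales with mean quadratic variation $m_i\,dt$.
Hence, for $v\in\R^p$,
\begin{equation}\label{eq:quad}
v^\top\Upsilon_xv=\|H(\kappa)\|^2,\qquad
H(z)=\sum_{k\ge0}a_kz^{k+1},\qquad a_k=D^{1/2}(\Theta^\top)^kv .
\end{equation}
Note that $\|a_0\|_2^2=v^\top Dv$.

\section{Variance Inflation}\label{sec:vif}

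Consider inference on $\beta_{ij}$, with $\mu_i$ and the other entries of
$\bm\beta_i$ as nuisance parameters. The partial Fisher information per unit
time is
\begin{equation}\label{eq:info}
\Upsilon_{ij}=\min_{v_0\in\R,\ v\in\R^p:\ v_j=1}
\E\,\frac{(v_0+v^\top\bm x(t))^2}{\lambda_i(t)} .
\end{equation}
It is the residual variance of $x_j/\sqrt{\lambda_i}$ after de-correlation, and
an efficient interval from a record of length $T$ has length proportional to
$(T\Upsilon_{ij})^{-1/2}$. It corresponds to $\Upsilon_j$ in \citet{Wang2020}.
We use the continuous-time noise variance $\lambda_i$, and we scale the intercept
along with the other regressors.

Without the weight $1/\lambda_i$, the minimum in \eqref{eq:info} equals
$1/(\Upsilon_x^{-1})_{jj}$. In a network with no edges it would be
$m_j\|\kappa\|^2$. We therefore define the \textit{variance inflation} of
source $j$, and its worst-direction version, by
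\begin{equation}\label{eq:V}
V_j=m_j\|\kappa\|^2(\Upsilon_x^{-1})_{jj},\qquad
V=\sup_{v\ne0}\frac{\|\kappa\|^2\,v^\top Dv}{v^\top\Upsilon_xv}.
\end{equation}
Then $V_j\le V$, and the smallest eigenvalue of $\Upsilon_x$ lies between
$m_{\min}\|\kappa\|^2/V$ and $m_{\max}\|\kappa\|^2/V$. We study $V_j$ and $V$
first, and restore the weight in Section~\ref{sec:ci}.

The kernel enters through the numbers
\begin{equation}\label{eq:An}
A_n=\max\left\{\frac{\|\kappa\|^2}{\|Q(\kappa)\|^2}:\
\deg Q\le n,\ Q(0)=0,\ Q'(0)=1\right\}.
\end{equation}
Thus $1/A_n$ is the fraction of $\|\kappa\|^2$ left after regressing $\kappa$ on
$\kappa^{*2},\dots,\kappa^{*n}$.

\section{Theoretical Guarantees}\label{sec:theory}

Our general bounds for networks use two assumptions.

\begin{assumption}\label{as:kernel}
The kernel $\kappa$ is a square integrable probability density on $(0,\infty)$.
\end{assumption}
Square integrability is needed for $x_j(t)$ to have finite variance. No
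smoothness or rate of decay is required.

\begin{assumption}\label{as:stat}
All $\mu_i$ are positive, all $\beta_{ij}$ are non-negative, and $\Theta$ has
spectral radius less than one.
\end{assumption}
This is the usual condition for a stationary version with finite rates
\citep{HawkesOakes1974,Bremaud1996}. It places no bound on the operator norm or
the column sums of $\Theta$, and the intensities may be unbounded.

The first result concerns the kernel alone.

\begin{theorem}\label{thm:conv}
Let $\kappa\in L^1(0,\infty)\cap L^2(0,\infty)$, not necessarily non-negative.
For every $n\ge1$ and all scalars $c_2,\dots,c_n$,
\begin{equation}\label{eq:conv}
\Big\|\kappa-\sum_{k=2}^nc_k\kappa^{*k}\Big\|^2\ \ge\ \frac{\|\kappa\|^2}{n}.
\end{equation}
That is, $A_n\le n$. For $\kappa(t)=e^{-t}$, we have $A_n=n$ for every $n$.
\end{theorem}

It is essential that $\kappa$ vanishes on the negative half-line. A two-sided
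function whose Fourier transform is close to an indicator nearly equals its own
self-convolution. For the same reason, \eqref{eq:conv} cannot be proved one
frequency at a time.

\begin{theorem}\label{thm:univ}
Suppose Assumptions~\ref{as:kernel} and~\ref{as:stat} hold.
\begin{itemize}
\item[(a)] If the network is acyclic and every directed path has at most $n$
units, then $V\le A_n\le n$. The supremum of $V_j$ over such networks, of all
sizes, equals $A_n$.
\item[(b)] For any network and any $v\neq0$,
\begin{equation}\label{eq:univ}
v^\top\Upsilon_xv\ \ge\
\frac{\|\kappa\|^2\,v^\top Dv}{16\lceil\log(16R(v))\rceil},
\qquad R(v)=\frac{(\bm m^\top|v|)^2}{m_{\min}\,v^\top Dv}.
\end{equation}
In particular, $V\le16\big\lceil\log\big(16\sum_jm_j/m_{\min}\big)\big\rceil$.
\end{itemize}
\end{theorem}

By part (a), the center of a star keeps at least half of its variance, however
many leaves there are and however strongly it drives them. Part (b) gives
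$V=O(\log p)$ whenever $m_{\max}/m_{\min}$ is at most polynomial in $p$.

Part (b) also bounds the population restricted eigenvalue \citep{Bickel2009}.
If $\|v_{S^c}\|_1\le3\|v_S\|_1$ for a set $S$ of size $\rho$, then
$R(v)\le16\rho\,(m_{\max}/m_{\min})^2$. For rates of order one, the restricted
eigenvalue is therefore at least of order $1/\log(2\rho)$, whatever the value
of $p$.

To obtain sharp rates for individual kernels, we fix $\gamma\in(0,1)$ and
$0<\mu_-<\mu_+$ and add one condition.

\begin{assumption}\label{as:flow}
For all $i$, $\sum_j\beta_{ij}\le\gamma$ and $\mu_-\le\mu_i\le\mu_+$.
\end{assumption}
This keeps the in-flow condition of \citet{Wang2020} and drops their out-flow
and operator norm conditions. It implies $\mu_-\le m_i\le\mu_+/(1-\gamma)$. Let
$\Pi_p$ be the set of $(\bm\mu,\Theta)$ satisfying Assumptions~\ref{as:stat}
and~\ref{as:flow}, and let
\[
\mathcal V_p=\sup_{\Pi_p}\max_jV_j .
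\]
From here on, the constants $c,C$, with or without subscripts, and those implicit
in $\asymp$ are positive and depend only on $\kappa,\gamma,\mu_-,\mu_+$.

\begin{theorem}\label{thm:rates}
Let $\kappa(t)=t^{a-1}e^{-t}/\Gamma(a)$ with $a>1/2$. As $p\to\infty$:
\begin{itemize}
\item[--] if $a=1$, then with $b=\sqrt{1-\gamma^2}$,
\begin{equation}\label{eq:exact}
\frac{\mathcal V_p}{\log p}\longrightarrow\frac{b}{\log\{(1+b)/(1-b)\}};
\end{equation}
\item[--] if $1/2<a<2$, then $\mathcal V_p\asymp(\log p)^{(2a-1)(2-a)/a}$;
\item[--] if $a=2$, then $\mathcal V_p\asymp(\log\log p)^3$;
\item[--] if $a>2$, then $\mathcal V_p\asymp1$.
\end{itemize}
For a general kernel satisfying Assumption~\ref{as:kernel},
$\mathcal V_p\to\infty$ if $\kappa$ is non-increasing, and $\mathcal V_p\asymp1$
if $\kappa$ vanishes near zero. All these statements also hold for
$\sup_{\Pi_p}V$. The lower bounds are attained by networks in which every unit
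has at most one parent.
\end{theorem}

The exponent $(2a-1)(2-a)/a$ is largest at $a=1$, where it equals one. Hence
Theorem~\ref{thm:univ}(b) is sharp up to its constant. Applying
\eqref{eq:exact} to a network of $\rho$ units shows that the restricted
eigenvalue bound is sharp as well.

The transition at $a=2$ has a geometric cause. The curve
$\widehat\kappa(\ii\omega)=(1+\ii\omega)^{-a}$ reaches the origin with interior
angle $a\pi$. For $a<2$ the origin can be approached from outside the curve
through a sector, so a polynomial can equal one there and be small on most of
the curve. At $a=2$ the sector closes to a cusp. For $a>2$ the curve surrounds
the origin, and the maximum principle rules out such polynomials.

\section{Confidence Regions}\label{sec:ci}

We now return to the information \eqref{eq:info}, and show that the loss is not
specific to the de-correlated score. Let $\Pi_p(\rho)$ consist of the members of
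$\Pi_p$ with at most $\rho$ non-zero entries in each row of $\Theta$.

\begin{theorem}\label{thm:ci}
Suppose Assumption~\ref{as:kernel} holds.
\begin{itemize}
\item[(a)] If $\kappa$ is bounded, then $c/V_j\le\Upsilon_{ij}\le C/V_j$ for
all networks in $\Pi_p$ and all $i,j$. Hence
$\inf_{\Pi_p}\min_{i,j}\Upsilon_{ij}\asymp1/\mathcal V_p$.
\item[(b)] Let $i\ne j$, $C\le\rho<p$ and $T\ge C$. Let $\mathrm{CI}$ be any
interval, computed from $\mathbf N$ on $[0,T]$, that covers $\beta_{ij}$ with
probability at least $3/4$ throughout $\Pi_p(\rho)$. Then
\[
\sup_{\Pi_p(\rho)}\E\,\mathrm{length}(\mathrm{CI})\ \ge\ c\sqrt{A_n/T},
\qquad n=\lfloor c\log\min(\rho,T)\rfloor .
\]
\end{itemize}
\end{theorem}

For the exponential kernel, the bound in (b) has order
$\{\log\min(\rho,T)/T\}^{1/2}$. It holds even if every parameter outside row $i$
is known, and even if $T$ is arbitrarily large compared with $p$.

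\citet{Wang2020} observed in simulations that their test has nearly the power of
an oracle that knows which coefficients vanish. If $j$ is a hub without parents
and $\bm\beta_i=0$, the ratio of the oracle's information to $\Upsilon_{ij}$ is
exactly $V_j$. With the kernel used in those simulations, this ratio can
therefore be of order $\log p$, and of no larger order.

\section{Discussion}\label{sec:disc}

We have determined the worst-case cost of de-correlation in linear Hawkes
networks with a common kernel. For the exponential kernel, only a small fraction
of the sources can be near the worst case. Here $d\bm x=-\bm x\,dt+d\mathbf N$, so
$(I-\Theta)\Upsilon_x+\Upsilon_x(I-\Theta)^\top=D$. Multiplying by
$\Upsilon_x^{-1}$ and taking traces gives
$\sum_jV_j=p-\operatorname{tr}\Theta$.

The bounds extend to binned data with inhibition. Suppose the binary
observations are stationary and conditionally independent given the past, with
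means $\lambda_i(t)\in(0,1)$. Suppose also that $\kappa$ is a probability
distribution on $\{1,2,\dots\}$ and $\max_i\sum_j|\beta_{ij}|<1$. Then
\eqref{eq:quad} holds with discrete convolutions and
$D_{ii}=\E\lambda_i(1-\lambda_i)$, and
$\|a_k\|_2^2\le\max_iD_{ii}\|v\|_1^2$. Lemma~\ref{lem:disc} with
$f(\zeta)=\sum_t\kappa(t)\zeta^t$ now gives $V\le n$ for depth $n$. It also
gives \eqref{eq:univ} with $R(v)=\max_iD_{ii}\|v\|_1^2/v^\top Dv$. These bounds
do not deteriorate as the bins shrink, whereas the elementary bound
$V\le\|\kappa\|^2/\kappa(1)^2$ does.

A bound that is uniform over kernels does require the kernel to be common. If
the center of a star has kernel $\kappa_1$ and its leaves have kernel
$\kappa_2$, its residual variance is at most
$m_1\|\kappa_1-\kappa_1*\kappa_2\|^2$ in the limit of many leaves. This is
arbitrarily small when $\kappa_2$ concentrates near zero.

Our upper bounds concern population quantities. We do not prove a normal
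approximation for the estimated score in the presence of hubs. The best
universal constant in front of the logarithm in Theorem~\ref{thm:univ}(b) is
also open. Letting $\gamma\to1$ in \eqref{eq:exact} shows that it is at least
$1/2$.

\clearpage
\section*{Appendix~A: Proof of Main Results}

We first describe how the lemmas of Appendix~B are used.
Lemma~\ref{lem:torsion} is a boundary inequality for planar domains. Integrating
it over the level sets of $|Q'|$ gives the subharmonic minorant of
Lemma~\ref{lem:minorant}. This yields Lemma~\ref{lem:disc}, which contains the
bounds of Theorems~\ref{thm:conv} and~\ref{thm:univ} for functions on the unit
disc. Lemma~\ref{lem:hub} constructs the networks used in all lower bounds on
$V_j$. Lemma~\ref{lem:reduction} compares $\mathcal V_p$ with $A_n$ for $n$ of
order $\log p$, and Lemma~\ref{lem:An} evaluates $A_n$. Lemma~\ref{lem:weight}
handles the weight $1/\lambda_i$.

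We write $\|\cdot\|_\TT$ for the $L^2$ norm under the uniform distribution on
the unit circle. We also use the orthogonality of the Laguerre functions: for
$b>0$, the functions with Laplace transforms
\begin{equation}\label{eq:laguerre}
\frac1{s+b}\Big(\frac{s-b}{s+b}\Big)^k,\qquad k=0,1,\dots,
\end{equation}
are orthogonal in $L^2(0,\infty)$, each with squared norm $1/(2b)$.

\subsection*{Proof of Theorem~\ref{thm:conv}}

For $\sigma>0$, let
\[
f_\sigma(\zeta)=\zeta\,\widehat\kappa\Big(\sigma\frac{1-\zeta}{1+\zeta}\Big).
\]
This function is holomorphic in the unit disc and vanishes at zero. It is
continuous on the closed disc, since $\widehat\kappa(s)\to0$ as $s\to\infty$ in
$\re s\ge0$. For a polynomial $Q$ with $Q(0)=0$, a change of variables and
dominated convergence give
\begin{equation}\label{eq:transfer}
\frac\sigma2\|Q\circ f_\sigma\|_\TT^2
=\frac1{2\pi}\int_\R\Big|Q\Big(\frac{\sigma-\ii\omega}{\sigma+\ii\omega}\,
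\widehat\kappa(\ii\omega)\Big)\Big|^2\frac{\sigma^2\,d\omega}{\sigma^2+\omega^2}
\longrightarrow\|Q(\kappa)\|^2
\end{equation}
as $\sigma\to\infty$. The dominating function is a multiple of
$|\widehat\kappa(\ii\omega)|^2$. Applying Lemma~\ref{lem:disc}(a) to $f_\sigma$
and passing to the limit on both sides proves \eqref{eq:conv}.

For $\kappa(t)=e^{-t}$, take $Q(z)=\{1-(1-2z)^n\}/(2n)$. Then $Q'(0)=1$, and
$Q(\widehat\kappa(s))$ is the average of the first $n$ functions in
\eqref{eq:laguerre} with $b=1$. Hence
$\|Q(\kappa)\|^2=1/(2n)=\|\kappa\|^2/n$. \qed

\subsection*{Proof of Theorem~\ref{thm:univ}}

In (a) we have $\Theta^n=0$, so each coordinate of $H$ in \eqref{eq:quad} is a
polynomial of degree at most $n$. Applying \eqref{eq:An} to each coordinate gives
$v^\top\Upsilon_xv\ge\|\kappa\|^2\|a_0\|_2^2/A_n$. For the converse, use
Lemma~\ref{lem:hub}(a) with the extremal polynomial of \eqref{eq:An} and let
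$K\to\infty$.

For (b), equation \eqref{eq:mean} gives $\Theta^k\bm m\le\bm m$ entrywise.
Therefore
\[
\|a_k\|_2^2=\sum_lm_l(v^\top\Theta^k)_l^2
\le\frac{\big(\sum_lm_l|(v^\top\Theta^k)_l|\big)^2}{m_{\min}}
\le\frac{(|v|^\top\Theta^k\bm m)^2}{m_{\min}}\le R(v)\|a_0\|_2^2 .
\]
Also $\sum_k\|a_k\|_2<\infty$ by Assumption~\ref{as:stat}, and $|f_\sigma|\le1$
by Assumption~\ref{as:kernel}. Thus Lemma~\ref{lem:disc}(b) applies to $H$ and
$f_\sigma$. Since $H(z)/z$ is continuous on the closed unit disc,
\eqref{eq:transfer} holds for $H$, and \eqref{eq:univ} follows. Finally,
$R(v)\le\sum_jm_j/m_{\min}$ by the Cauchy--Schwarz inequality. \qed

\subsection*{Proof of Theorem~\ref{thm:rates}}

Everything except \eqref{eq:exact} follows from Lemmas~\ref{lem:reduction}
and~\ref{lem:An}. Let $\kappa(t)=e^{-t}$, so that $\|\kappa\|^2=1/2$. Put
$r=\{(1+b)/(1-b)\}^{1/2}$ and
\[
\zeta(z)=\frac{1-(1+b)z}{1-(1-b)z}
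=r\,\frac{r^{-1}-\gamma z}{1-r^{-1}\gamma z}.
\]
The second form shows that $\zeta$ maps $\{|z|<1/\gamma\}$ conformally onto
$\{|\zeta|<r\}$. We have $\zeta(0)=1$, and $\zeta=(s-b)/(s+b)$ at
$z=\widehat\kappa(s)=1/(1+s)$. The claimed limit is $b/(2\log r)$. Fix
$\epsilon\in(0,1)$.

\medskip\noindent\textbf{Upper bound.}
Take $H$ from \eqref{eq:quad} with $\|a_0\|_2=1$. By \eqref{eq:decay} below,
$\|a_k\|_2\le C\sqrt p\,\gamma^k$. Hence
\[
G(\zeta)=\{1-(1-b)z\}\,\frac{H(z)}{z}=\sum_{k\ge0}G_k\zeta^k
\]
is holomorphic for $|\zeta|<r$, with $G(1)=a_0$. For $1<r'<r$, Cauchy's estimates
give $\|G_k\|_2\le C'\sqrt p\,(r')^{-k}$, where $C'$ may depend on $r'$.

Since $H(\widehat\kappa(s))=G(\zeta)/(s+b)$, the orthogonality in
\eqref{eq:laguerre} gives $v^\top\Upsilon_xv=\sum_k\|G_k\|_2^2/(2b)$. Take
$n=\lceil(1+\epsilon)\log p/(2\log r')\rceil$. Splitting the sum at $n$,
\[
1\le\sum_k\|G_k\|_2\le(2bn\,v^\top\Upsilon_xv)^{1/2}+O(p^{-\epsilon/2}).
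\]
Thus $V\le(1+o(1))\,bn$ uniformly on $\Pi_p$. Now let $\epsilon\to0$ and
$r'\to r$.

\medskip\noindent\textbf{Lower bound.}
Let $L=\lfloor(1-\epsilon)\log p/(2\log r)\rfloor$ and
\[
\widetilde Q(z)=\frac{1-\zeta(z)^L}{2bL}=\sum_{k\ge0}q_kz^{k+1}.
\]
Then $q_0=1$, and $\widetilde Q(\widehat\kappa(s))$ is the average of the first
$L$ functions in \eqref{eq:laguerre}. So $\|\widetilde Q(\kappa)\|^2=1/(2bL)$.
Cauchy's estimates on $|z|=1/\gamma$ give $|q_k|\le B\gamma^k$, where
$B=r^L/b\le Cp^{(1-\epsilon)/2}$.

Truncate $\widetilde Q$ at degree $n=\lceil C\log p\rceil$, with $C$ so large
that $\widetilde Q(\kappa)$ changes by $O(1/p)$ in norm. Apply
Lemma~\ref{lem:hub}(a) with $K=\lfloor(p-1)/n\rfloor$. The hub $j$ satisfies
\[
\frac1{V_j}\le\frac{1+o(1)}{bL}+O(n^2p^{-\epsilon})=\frac{1+o(1)}{bL}.
\]
Letting $\epsilon\to0$ completes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:ci}}

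(a) Let $Y=v_0+v^\top\bm x(0)$ and $\lambda_i=\lambda_i(0)$. By the
Cauchy--Schwarz inequality, Lemma~\ref{lem:weight} and $\lambda_i\ge\mu_-$,
\[
\frac{\E Y^2}{C}\le\frac{(\E Y^2)^2}{\E(Y^2\lambda_i)}
\le\E\frac{Y^2}{\lambda_i}\le\frac{\E Y^2}{\mu_-}.
\]
Minimize subject to $v_j=1$, and note that the minimum of $\E Y^2$ is
$m_j\|\kappa\|^2/V_j$.

(b) We use Le Cam's two-point method. Take the tree and the vector $v$ of
Lemma~\ref{lem:hub}(b), with hub $j$. If the constant in the definition of $n$ is
small, the tree has at most $\rho$ units and $\sqrt n\,\|v\|_1\le\sqrt T$. Place
it on units other than $i$. Unit $i$ has no outgoing edges, and its parameters
take one of the two values
\[
\bm\beta_i^\pm=\delta(|v|\pm v),\qquad
\mu_i^\pm=\tfrac12(\mu_-+\mu_+)\mp\delta\,v^\top\bm m,\qquad
\delta=c_1\sqrt{A_n/T}.
\]
Here $v^\top\bm m$ involves only the tree. Since $A_n\le n$, we have
$\delta\|v\|_1\le c_1$, so both networks lie in $\Pi_p(\rho)$ for small $c_1$.
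They have $\beta_{ij}^+=2\delta$, $\beta_{ij}^-=0$ and
$\lambda_i^+-\lambda_i^-=2\delta\,v^\top(\bm x-\bm m)$.

The units other than $i$ have the same law in both networks. Given their whole
paths, $N_i$ is a Poisson process with intensity $\lambda_i^\pm\ge\mu_-$. Using
$x\log(x/y)-x+y\le(x-y)^2/y$, the Kullback--Leibler divergence between the two
laws of the data is at most
\[
4\delta^2T\,v^\top\Upsilon_xv/\mu_-\le Cc_1^2 .
\]
For small $c_1$ this is at most $1/8$, so the total variation distance is at most
$1/4$ by Pinsker's inequality. Under either law, $\mathrm{CI}$ then contains both
$0$ and $2\delta$ with probability at least $1/4$. Its expected length is at
least $\delta/2$. \qed

\section*{Appendix~B: Auxiliary Results}

The \textit{torsion function} of a bounded open set $\Omega\subset\C$ is the
solution of $\Delta u=-1$ in $\Omega$ with $u=0$ on $\partial\Omega$.

\begin{lemma}\label{lem:torsion}
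Let $\Omega$ be the interior of an analytic Jordan curve. Let $u$ be its torsion
function, and let $g$ be the Green function of its exterior with
$g(z)=\log|z|+O(1)$ at infinity. Then $|\nabla u|\,|\nabla g|\le1/2$ at every
point of $\partial\Omega$.
\end{lemma}

Equality holds for a disc.

\begin{proof}
Take the boundary point to be $0$. Let $G_+=\{1/z:z\in\Omega\}$ and
$G_-=\C\setminus\overline{G_+}$, so that $0\in G_-$. Let $\psi$ map the right
half-plane conformally onto $G_+$, and let $\chi$ map $G_-$ conformally onto the
left half-plane, both fixing $\infty$. As the boundary is analytic, both maps
extend conformally across it, including at $\infty$. After rotating $\Omega$ and
rescaling the half-planes, we have $\psi(s)=s+O(1)$ and $\chi(w)=w+O(1)$ at
infinity. The inner normal of $\Omega$ at $0$ is then $+1$. For $w\in G_-$,
define
\[
h(w)=-\re\chi(w),\qquad
\Phi(w)=\frac1\pi\int_\R\frac{d\omega}{|\psi(\ii\omega)-w|^2}.
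\]

\textbf{Step 1}: $|\nabla g(0)|=2h(0)$ and $|\nabla u(0)|=\Phi(0)/4$.
By conformal invariance,
\[
g(z)=\log\left|\frac{\chi(1/z)+\overline{\chi(0)}}{\chi(1/z)-\chi(0)}\right|,
\]
so $g(-t)=2h(0)t+O(t^2)$ as $t\downarrow0$. Next, $4u+|z|^2$ is harmonic in
$\Omega$. At $z=1/\psi(\sigma)=\sigma^{-1}+O(\sigma^{-2})$, the Poisson formula
gives
\[
4u(z)+|z|^2=\frac1\pi\int_\R\frac{1}{|\psi(\ii\omega)|^2}\,
\frac{\sigma\,d\omega}{\sigma^2+\omega^2}.
\]
Multiply by $\sigma$ and let $\sigma\to\infty$. It now suffices to prove
$h\Phi\le1$ on $G_-$.

\textbf{Step 2}: $1/\Phi$ is superharmonic.
Fix $w\in G_-$ and let $F(s)=1/(\psi(s)-w)$. This function is holomorphic on
$\re s\ge0$ and is $O(1/|s|)$, so $\int F(\ii\omega)^2d\omega=0$ by Cauchy's
theorem. Thus $F$ and $\overline F$ are orthogonal in $L^2(d\omega/\pi)$, and
each has squared norm $\Phi$. With $\partial=\partial/\partial w$,
differentiation under the integral gives
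\[
\partial\Phi=\frac1\pi\int|F|^2F\,d\omega,\qquad
\partial\overline\partial\Phi=\frac1\pi\int|F|^4d\omega .
\]
Bessel's inequality for $|F|^2$ with respect to $F$ and $\overline F$ reads
$\partial\overline\partial\Phi\ge2|\partial\Phi|^2/\Phi$. Hence
\[
\partial\overline\partial(1/\Phi)
=\big(2|\partial\Phi|^2-\Phi\,\partial\overline\partial\Phi\big)/\Phi^3\le0 .
\]

\textbf{Step 3}: $h(w)\Phi(w)\to1$ as $w\to\infty$ in $G_-$.
Any function $E(s)=s+O(1)$ that is holomorphic for large $|s|$ satisfies
\begin{equation}\label{eq:quotient}
\frac{E(s)-E(s')}{s-s'}=1+O(1/|ss'|)\qquad\text{for large }|s|,|s'|.
\end{equation}
A large $w\in G_-$ can be written as $w=\psi(s_0)$ with $s_0$ large and
$\re s_0<0$. Then $|\psi(\ii\omega)-w|/|\ii\omega-s_0|\to1$ uniformly in
$\omega$. For large $|\omega|$ this is \eqref{eq:quotient}, and for bounded
$\omega$ both distances are $|s_0|+O(1)$. Therefore
$\Phi(w)=(1+o(1))/|\re s_0|$.

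The function $E=\chi\circ\psi$ preserves the imaginary axis near infinity, so
$E(-\overline s)=-\overline{E(s)}$. Applying \eqref{eq:quotient} with $s=s_0$ and
$s'=-\overline{s_0}$ gives $h(w)=(1+o(1))|\re s_0|$, which proves the claim.

\textbf{Step 4}: For $\epsilon\in(0,1)$, the function $1/\Phi-(1-\epsilon)h$ is
superharmonic on $G_-$. Its lower limit is non-negative at finite boundary
points, where $h\to0$. It is positive near infinity by Step 3. By the minimum
principle it is non-negative on $G_-$. Let $\epsilon\to0$.
\end{proof}

\begin{lemma}\label{lem:minorant}
Let $Q$ be a polynomial of degree at most $n$ with $Q(0)=0$ and $Q'(0)=1$. There
is a continuous subharmonic function $S$ on $\C$ with $S(0)=0$ and
$S(z)\le n|Q(z)|^2-|z|^2$.
\end{lemma}

\begin{proof}
If $Q(z)=z$, take $S=0$. Otherwise let $d=\deg Q'\le n-1$ and $\phi=|Q'|^2$. For
all but finitely many $t\in(0,1)$, the gradient of $\phi$ does not vanish on
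$\{\phi=t\}$. For such $t$, the maximum principle shows that $\{\phi<t\}$ is a
finite union of analytic Jordan domains with disjoint closures. Let $u_t$ be its
torsion function, extended by zero.

Let $\Omega$ be one of these domains, with exterior Green function $g$. Outside
$\Omega$, the function $\log(\phi/t)-2dg$ is subharmonic and bounded above, and
it vanishes on $\partial\Omega$. It is therefore non-positive; this is the
Bernstein--Walsh inequality. Comparing outer normal derivatives gives
$|\nabla\phi|\le2td\,|\nabla g|$ on $\partial\Omega$. By
Lemma~\ref{lem:torsion},
\[
|\nabla u_t|\le\frac{td}{|\nabla\phi|}\qquad\text{on }\{\phi=t\}.
\]
Let $\ell_t$ be arc length on $\{\phi=t\}$. In the sense of distributions,
\[
\Delta u_t=-\mathbf 1_{\{\phi<t\}}+|\nabla u_t|\,\ell_t
\le-\mathbf 1_{\{\phi<t\}}+\frac{td}{|\nabla\phi|}\,\ell_t .
\]

The $u_t$ are continuous, non-negative, uniformly bounded and increasing in $t$.
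So $U=\int_0^1u_t\,dt$ is continuous and non-negative, and $U(0)=0$ because
$\phi(0)=1$. Integrating the last display with the coarea formula gives
\[
\Delta U\le\{-(1-\phi)+d\cdot\phi\}\mathbf 1_{\{\phi<1\}}\le n\phi-1 .
\]
Since $\Delta|Q|^2=4\phi$, the function $S=n|Q|^2-|z|^2-4U$ satisfies
$\Delta S\ge0$ and has the required properties.
\end{proof}

\begin{lemma}\label{lem:disc}
Let $f$ be holomorphic in the unit disc and continuous on its closure, with
$f(0)=0$.
\begin{itemize}
\item[(a)] If $\deg Q\le n$ and $Q(0)=0$, then
$\|Q\circ f\|_\TT^2\ge|Q'(0)|^2\|f\|_\TT^2/n$.
\item[(b)] Suppose $|f|\le1$ and $R\ge1$. Let $H(z)=\sum_{k\ge0}a_kz^{k+1}$,
where $a_k\in\C^p$, $\sum_k\|a_k\|_2<\infty$ and
$\|a_k\|_2^2\le R\|a_0\|_2^2$ for all $k$. Then
\[
\|H\circ f\|_\TT^2\ge\frac{\|a_0\|_2^2\,\|f\|_\TT^2}{16\lceil\log(16R)\rceil}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $W$ be planar Brownian motion from $0$, and let $\tau_1$ be its exit time
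from the disc. For a stopping time $\tau\le\tau_1$, put $Z=f(W_\tau)$. With $S$
as in Lemma~\ref{lem:minorant}, $S\circ f$ is bounded and subharmonic, so
$\E S(Z)\ge0$ by optional stopping. After rescaling $Q$, this gives
\begin{equation}\label{eq:stopped}
n\,\E|Q(Z)|^2\ge|Q'(0)|^2\,\E|Z|^2 .
\end{equation}
The choice $\tau=\tau_1$ proves (a).

For (b), assume $\|a_0\|_2=1$. Let $\tau$ be the smaller of $\tau_1$ and the
first time that $|f(W)|=1/2$. Then $|Z|\le1/2$ and $|f(W_{\tau_1})|\le2|Z|$, so
$\E|Z|^2\ge\|f\|_\TT^2/4$. Take $n=\lceil\log(16R)\rceil$, so that
$4^n\ge ne^n\ge16Rn$. The terms of $H(Z)$ with $k\ge n$ have total norm at most
\[
\sqrt R\,2^{1-n}|Z|\le|Z|/(2\sqrt n).
\]
Apply \eqref{eq:stopped} to each coordinate of the remaining polynomial. By the
subharmonicity of $\|H\circ f\|_2^2$ and Minkowski's inequality,
\[
\|H\circ f\|_\TT\ge\big(\E\|H(Z)\|_2^2\big)^{1/2}
\ge\frac{(\E|Z|^2)^{1/2}}{2\sqrt n}\ge\frac{\|f\|_\TT}{4\sqrt n}.\qedhere
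\]
\end{proof}

For the lower bounds we use a tree in which $K$ disjoint directed chains, each
with $n-1$ units, leave a hub $j$. Every edge has weight $\gamma$, all background
rates equal $\mu_-$, and any remaining units are isolated. This network lies in
$\Pi_p$ whenever $p\ge1+K(n-1)$.

\begin{lemma}\label{lem:hub}
Suppose Assumption~\ref{as:kernel} holds.
\begin{itemize}
\item[(a)] Let $Q(z)=\sum_{k<n}q_kz^{k+1}$ be real, with $q_0=1$ and
$|q_k|\le B\gamma^k$. There is a vector $v$ supported on the tree with $v_j=1$,
$\|v\|_1\le nB$ and
\[
v^\top\Upsilon_xv\le m_j\|Q(\kappa)\|^2+CnB^2/K .
\]
\item[(b)] For each $n$, one can choose $Q$ and $K$ so that the tree has at most
$C^n$ units, $\|v\|_1\le C^n$ and $v^\top\Upsilon_xv\le2m_j\|\kappa\|^2/A_n$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $v_l=q_k\gamma^{-k}/K$ for each unit $l$ at distance $k\ge1$ from the
hub. Then $(v^\top\Theta^k)_j=q_k$, so coordinate $j$ contributes
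$m_j\|Q(\kappa)\|^2$ to \eqref{eq:quad}. Any other unit $l$ has at most one
descendant in each generation, so $|(v^\top\Theta^k)_l|\le\gamma^kB/K$. Since
$\|\kappa^{*k}\|\le\|\kappa\|$, its contribution is at most $CB^2/K^2$. The tree
has fewer than $nK$ such units, and units outside it contribute nothing.

(b) Let $Q$ be extremal in \eqref{eq:An}. It can be taken real, and
$\|Q(\kappa)\|\le\|\kappa\|$. By the open mapping theorem,
$\widehat\kappa(\{\re s>1\})$ contains a fixed closed disc. On this disc
$|Q|\le\|\kappa\|$ by \eqref{eq:plancherel}. Cauchy's estimates at its center,
followed by re-expansion at zero, show that we may take $B=C_0^n$. Choose
$K=\lceil C_1^n\rceil$ with $C_1$ so large that
$CnB^2/K\le m_j\|\kappa\|^2/n$. The claim follows because $A_n\le n$.
\end{proof}

\begin{lemma}\label{lem:reduction}
Under Assumption~\ref{as:kernel}, for all large $p$,
\[
\tfrac12A_{\lfloor c\log p\rfloor}\le\mathcal V_p\le\sup_{\Pi_p}V
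\le4A_{\lceil C\log p\rceil}.
\]
\end{lemma}

\begin{proof}
The first inequality follows from Lemma~\ref{lem:hub}(b). For the last,
Assumption~\ref{as:flow} gives $\|(\Theta^\top)^kv\|_1\le\gamma^k\|v\|_1$, and so
\begin{equation}\label{eq:decay}
\|a_k\|_2\le C\sqrt p\,\gamma^k\|a_0\|_2 .
\end{equation}
Splitting $H$ in \eqref{eq:quad} at degree $n$ gives
\[
\|H(\kappa)\|\ge\big(A_n^{-1/2}-C\sqrt p\,\gamma^n\big)\|a_0\|_2\|\kappa\| .
\]
If $n$ is a sufficiently large multiple of $\log p$, then
$C\sqrt p\,\gamma^n\le n^{-1/2}/2\le A_n^{-1/2}/2$.
\end{proof}

\begin{lemma}\label{lem:An}
For the gamma kernel of shape $a$, as $n\to\infty$,
\[
A_n\asymp
\begin{cases}
n^{(2a-1)(2-a)/a},&1/2<a<2,\\
(\log n)^3,&a=2,\\
1,&a>2.
\end{cases}
\]
Under Assumption~\ref{as:kernel}, $A_n\to\infty$ if $\kappa$ is non-increasing,
and $A_n$ is bounded if $\kappa$ vanishes near zero.
\end{lemma}

\begin{proof}
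Let $\mathcal K=\widehat\kappa(\ii\R)\cup\{0\}$, a compact set. Let $\nu$ be the
image of the measure $|\widehat\kappa(\ii\omega)|^2d\omega/(2\pi)$ under
$\omega\mapsto\widehat\kappa(\ii\omega)$. Writing $Q(z)=zP(z)$ in
\eqref{eq:plancherel} gives
\begin{equation}\label{eq:christoffel}
\frac{\|\kappa\|^2}{A_{n+1}}
=\min\Big\{\int|P|^2d\nu:\ \deg P\le n,\ P(0)=1\Big\}.
\end{equation}
For the gamma kernel, $\widehat\kappa(s)=w^{-a}$ with $w=1+s$. In the upper
bounds on $A_n$ below, $Q$ is any polynomial admissible in \eqref{eq:An}, and
$\epsilon=\|Q(\kappa)\|$. By \eqref{eq:plancherel},
\begin{equation}\label{eq:pointwise}
|Q(w^{-a})|\le\epsilon/\sqrt{\re w}\qquad(\re w\ge2).
\end{equation}

\medskip\noindent\textbf{Case}: $1/2<a<2$.
We use the main theorem of \citet{Varga2013}. Suppose that $\mathcal K$ is a
quasismooth Jordan curve, meaning that the shorter arc between any two points
has length at most a constant times their distance, and that $\nu$ is a doubling
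measure on it. Let $\delta_n$ be the distance from $0\in\mathcal K$ to the level
curve $\{g=1/n\}$ of the exterior Green function. The theorem states that the
minimum in \eqref{eq:christoffel} is comparable to $\nu\{|z|\le\delta_n\}$.

Here $\mathcal K$ consists of the two arcs
$t\mapsto t\exp(\pm\ii a\arccos t^{1/a})$, $0\le t\le1$. It is a Jordan curve,
analytic away from $0$. At $0$ the arcs have H\"older continuous tangents and
meet with exterior angle $(2-a)\pi\in(0,3\pi/2)$. So $\mathcal K$ is
quasismooth. The density of $\nu$ with respect to arc length is
$|z|^{1-1/a}/(2\pi a)$, which is doubling because $1-1/a>-1$.

At a Dini-smooth corner of opening $\alpha\pi$, a conformal map $f$ from the
disc satisfies $|f(\zeta)-f(\zeta_0)|\asymp|\zeta-\zeta_0|^\alpha$ near the
preimage $\zeta_0$ of the corner \citep[Theorem~3.9]{Pommerenke1992}. Applied to
the exterior of $\mathcal K$, this gives $\delta_n\asymp n^{-(2-a)}$. The claim
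follows from $\nu\{|z|\le\delta\}\asymp\delta^{2-1/a}$.

\medskip\noindent\textbf{Case}: $a=2$, upper bound.
We use two elementary facts:
\begin{equation}\label{eq:cot}
|\cot(\pm\tfrac\pi4+\ii y)|=1,\qquad
|\cot(x+\ii y)|^{2n}\le\coth^{2n}|y|\le e^4\quad\text{if }e^{2|y|}\ge2n .
\end{equation}
The function $h(w)=Q(w^{-2})$ is even, vanishes at infinity, and has a pole of
order at most $2n$ at $0$. So $h(w)\tan^{2n}(\pi w/8)$ is holomorphic on the
strip $|\re w|\le2$ and vanishes at infinity. By \eqref{eq:pointwise} and the
maximum principle, it is bounded there by $\epsilon/\sqrt2$.

Let $r=2+2\log(2n)$. Using \eqref{eq:cot} inside the strip and
\eqref{eq:pointwise} outside it, we obtain
$|h(w)|\le e^4\epsilon\,|\re w|^{-1/2}$ on the circle $|w|=r$. The mean of
$w^2h(w)$ over this circle is $Q'(0)=1$. Since $|\cos\theta|^{-1/2}$ is
integrable, $1\le C\epsilon r^{3/2}$. Hence $A_n\le Cr^3$.

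\medskip\noindent\textbf{Case}: $a=2$, lower bound.
We use a Faber polynomial. Let $\Psi(w)=\cot^{2n}(\pi w/2)$. Its principal part
at $0$ is $P(w^{-2})$, where $P$ is a real polynomial of degree $n$ with
$P(0)=0$. By \eqref{eq:cot}, $|\Psi|\le e^4$ on the boundary of the rectangle
$|\re w|\le1/2$, $|\im w|\le\log(2n)$. Up to sign, the Cauchy integral of $\Psi$
over this boundary equals $P(w^{-2})$ outside the rectangle and
$\Psi(w)-P(w^{-2})$ inside it.

Now put $r=(\log n)/(4\pi)$. For large $n$ it follows that
$|P(w^{-2})|\le C\log n$ on $\re w=1$. For $r\le y\le2r$, we have
$\coth(\pi y/2)\ge1+2n^{-1/2}$, and so
\[
|P(-y^{-2})|\ge\coth^{2n}(\pi y/2)-C\log n\ge e^{\sqrt n}.
\]
The function
\[
Q_y(z)=\frac{z}{1+y^2z}\Big(1-\frac{P(z)}{P(-y^{-2})}\Big)
\]
is a polynomial admissible in \eqref{eq:An}. At $z=(1+s)^{-2}$, its first factor
is the Laplace transform of $k_y(t)=e^{-t}\sin(yt)/y$, and
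$\|k_y\|\le\|\kappa\|$. Hence $\|Q_y(\kappa)-k_y\|\le Ce^{-\sqrt n}\log n$.
Dropping the factor $e^{-t}$ and using the Plancherel identity for the sine
transform,
\[
\Big\|\frac1r\int_r^{2r}k_y\,dy\Big\|^2
\le\frac{\pi}{2r^2}\int_r^{2r}\frac{dy}{y^2}=\frac{\pi}{4r^3}.
\]
The admissible polynomial $r^{-1}\int_r^{2r}Q_y\,dy$ therefore shows that
$A_n\ge cr^3$.

\medskip\noindent\textbf{Case}: $a>2$.
Let $\delta=\{\cos(\pi/a)/2\}^a$. Every $z$ with $|z|=\delta$ equals $w^{-a}$ for
some $w$ with $|\arg w|\le\pi/a$, and then $\re w\ge2$. By \eqref{eq:pointwise},
$|Q|\le\epsilon$ on this circle. Cauchy's estimate gives
$1=Q'(0)\le\epsilon/\delta$, so $1\le A_n\le\|\kappa\|^2/\delta^2$.

\medskip\noindent\textbf{Case}: $\kappa$ non-increasing.
Write $\kappa(t)=\eta((t,\infty))$ almost everywhere, for a measure $\eta$. For
$\omega\ne0$,
\[
\widehat\kappa(\ii\omega)
=\frac1\omega\int\{\sin\omega t-\ii(1-\cos\omega t)\}\,d\eta(t).
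\]
If the imaginary part vanishes, so does the real part. Thus $\mathcal K$ avoids
$(-\infty,0)$.

For $L>0$, the function $F_L(z)=\exp(1-\sqrt{1+Lz})$ is holomorphic on
$\C\setminus(-\infty,-1/L]$, is bounded by $e$, and equals one at $0$. It tends
to zero on $\mathcal K\setminus\{0\}$ as $L\to\infty$. Since $\nu\{0\}=0$, we get
$\int|F_L|^2d\nu\to0$. The slit plane is simply connected, so by Runge's theorem
$F_L$ is a uniform limit of polynomials on $\mathcal K$. Hence the minimum in
\eqref{eq:christoffel} tends to zero.

\medskip\noindent\textbf{Case}: $\kappa$ vanishes near zero.
Let $t_0>0$ be the left endpoint of its essential support. All $\kappa^{*k}$ with
$k\ge2$ vanish on $(0,2t_0)$, so $\|Q(\kappa)\|^2\ge\int_0^{2t_0}\kappa^2>0$.
\end{proof}

\begin{lemma}\label{lem:weight}
Suppose Assumptions~\ref{as:kernel}--\ref{as:flow} hold and $\kappa$ is bounded.
For every $Y=v_0+v^\top\bm x(0)$ and every $i$,
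$\E\{Y^2\lambda_i(0)\}\le C\,\E Y^2$.
\end{lemma}

\begin{proof}
Since $Y^2\le2(\E Y)^2+2(Y-\E Y)^2$, we may assume $\E Y=0$. By \eqref{eq:ma},
$Y=Y_0$ and $\lambda_i(0)=m_i+Z_0$ almost surely, where for $t\le0$
\[
Y_t=\sum_l\int_{-\infty}^tg_l(-s)\,dM_l(s),\qquad
Z_t=\sum_l\int_{-\infty}^th_l(-s)\,dM_l(s).
\]
Here the $g_l$ are deterministic, with $\sum_l\|g_l\|^2\le\E Y^2/\mu_-$, and
$h_l=\sum_{k\ge1}(\Theta^k)_{il}\kappa^{*k}\ge0$. By
Assumption~\ref{as:flow}, $\sum_lh_l\le\sum_{k\ge1}\gamma^k\kappa^{*k}$. Hence
$h_l\le C$ and $\sum_l\|h_l\|^2\le C$. In particular $\E Z_t^2\le C$, and since
$i$ is arbitrary, $\Var\lambda_l(t)\le C$ for all $l$.

For a fixed network, the $g_l$ and $h_l$ are bounded and integrable. Cluster
sizes in the representation of \citet{HawkesOakes1974} have moments of all
orders, and therefore so do $\sup_t|Y_t|$, $\sup_t|Z_t|$ and $\lambda_l(t)$. We
may thus take expectations in It\^o's formula for $Y_t^2Z_t$. With $g_l$ and
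$h_l$ evaluated at $-t$, this gives
\[
\E(Y_0^2Z_0)=\sum_l\int_{-\infty}^0
\Big[g_l^2h_l\,m_l+g_l^2\,\E\{\lambda_l(t)Z_t\}
+2g_lh_l\,\E\{\lambda_l(t)Y_t\}\Big]dt .
\]
As $Y_t$ and $Z_t$ are centered, $|\E\{\lambda_l(t)Z_t\}|\le C$ and
$|\E\{\lambda_l(t)Y_t\}|\le C(\E Y^2)^{1/2}$. Also
$\sum_l\int|g_l|h_l\le C(\E Y^2)^{1/2}$ by the Cauchy--Schwarz inequality. Each
of the three terms therefore contributes at most $C\,\E Y^2$. Adding
$m_i\E Y^2$ proves the lemma.
\end{proof}

\end{document}
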